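\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A Leave-One-Out Proof of Model Identification\\ in Contextual Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a system that maps a context linearly to a cost vector and reveals only a minimizer of that cost over a polytope. Elmachtoub, Lin and Liu proved that these decisions determine the prediction matrix up to a positive factor when $n+1$ facet normals of the $n$-dimensional polytope are in general position. We give a simpler proof of their theorem under the same hypotheses. We scale the two competing models so that they agree at one context. Leaving out one facet normal at a time then shows that each coordinate of their difference is zero. The proof does not compare kernels, factor one model through the other, or compute eigenvalues. The same argument characterizes the polytopes for which identification holds, and it proves the convergence of their boundary sampling attack with a rate.
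\end{abstract}

\section{Introduction}
A service that allocates resources often does not know the costs it is minimizing and has to estimate them from features of each request. In the \textit{predict-then-optimize} framework~\citep{EG22}, a model produces the estimate and a linear program turns it into a decision. Users see only the decision, and a whole cone of cost vectors leads to the same one. It is therefore natural to ask whether the decisions give the model away.

\citet{ELL26} showed that they do. Their identification theorem (Theorem~3.5 there) states that, under a condition on the facet normals, a nonzero matrix $P^a$ that explains all decisions of the deployed matrix $P^{DM}$ is a positive multiple of it. Their proof has four stages: (i) it shows $\ker(P^{DM})\subseteq\ker(P^a)$ by following a line to infinity inside a pointed normal cone; (ii) it factors $P^a=BP^{DM}$; (iii) it shows that $B$ preserves every normal cone, and intersects these cones to make the facet normals eigenvectors of $B$; and (iv) it compares $n+1$ eigenvalues.

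In this paper, we study the values taken by a difference $E=P^a-\gamma P^{DM}$. A one-parameter perturbation, which takes the place of stage (iii), shows that $Ex$ is parallel to a facet normal whenever $P^{DM}x$ is. Suppose $\gamma$ is chosen so that $E$ vanishes at one context with deployed cost $a_0$. Then any $n-1$ facet normals that complete $a_0$ to a basis span a hyperplane containing the range of $E$. The hypothesis supplies $n$ such hyperplanes, and they meet only at the origin. Stages (i), (ii) and (iv) are not needed.

\medskip\noindent\textbf{Contributions.} We give one short argument and two further uses of it.
\begin{itemize}
\item We prove the identification theorem at full strength (Theorem~\ref{thm:main}). The proof uses no lemma and only two facts about polytopes: each vertex is the unique minimizer of some cost, and the vertices of a facet affinely span its hyperplane.
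\item We sharpen the sufficient condition to a necessary and sufficient one (Proposition~\ref{prop:exact}).
\item We run the proof with error terms to show that boundary sampling with parameter $M$ has error $O(1/M)$ (Theorem~\ref{thm:rate}). This implies Theorems~3.9 and~A.3 of \citet{ELL26}, which are proved there through two lemmas on subsequential limits and give no rate.
\end{itemize}

\noindent\textbf{Related work.} The closest work is \citet{ELL26}, which contains the only earlier proof of the theorem that we know. The model, the attack, and the idea of examining costs normal to a facet are theirs. The perturbation that opens our proof also appears in the proofs of their Lemmas~A.4 and~B.1, although both lemmas reach identification through stages (i), (ii) and (iv). Our simplification is the leave-one-out step that replaces those stages. For extraction from other kinds of responses, see \citet{TZ16} and \citet{OK26}; for inverse optimization, see \citet{CMZ25}.

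The underlying linear algebra has classical relatives. For invertible square matrices, our second step amounts to the fact that a projective map is determined by its values on a projective frame~\citep[Chapter~5]{G11}. Proposition~\ref{prop:exact} is an analogue of Theorem~3.3 of \citet{LS75}, which characterizes indecomposable cones by the extremality of the identity among cone-preserving maps. We do not invoke either result.

\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\R a$ for the line spanned by $a$. Vector norms are Euclidean and $\|\cdot\|_F$ is the Frobenius norm. The angle $\angle(u,v)$ is taken to be $0$ if both vectors vanish and $\pi/2$ if just one does.

\section{Model Formulation}
We use the model of \citet{ELL26}. Let $d>n\geq2$, and let $S\subseteq\R^n$ be a compact, full-dimensional polytope with vertex set $V$, facets $F_0,\ldots,F_{m-1}$, and outward facet normals $a_0,\ldots,a_{m-1}$. For a cost $c\in\R^n$, let
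\[
W^\star(c)=\argmin_{w\in S}c^\top w,
\]
and let $w^\star(c)$ be a vertex in $W^\star(c)$, with ties broken by any fixed rule. The decision-maker holds a matrix $P^{DM}\in\R^{n\times d}$ of rank $n$ and answers the context $x\in\R^d$ with $w^\star(P^{DM}x)$.

\medskip\noindent\textbf{Attackers.} An attacker model is a nonzero matrix $P^a\in\R^{n\times d}$ of any rank. It is \textit{consistent at $x$} if
\[
w^\star(P^{DM}x)\in W^\star(P^ax),
\]
and \textit{globally consistent} if this holds for every $x\notin\ker(P^{DM})$. Its \textit{prediction loss} at $x$ is $\angle(P^ax,P^{DM}x)$. An \textit{inverse feasibility loss} is a nonnegative loss that vanishes exactly when the model is consistent at the given contexts.

\begin{definition}
An inverse feasibility loss \textit{calibrates} the prediction loss if, for every attacker model, one of the two losses vanishes at all $x\notin\ker(P^{DM})$ exactly when the other does.
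\end{definition}

\section{Model Extraction}
We first treat an attacker who is consistent everywhere, and then one who makes finitely many queries. All proofs are in Appendix~\ref{sec:proof}.

\subsection{Vulnerability identification}
The following are Assumption~3.4 and Theorem~3.5 of \citet{ELL26}.

\begin{assumption}\label{ass:main}
The facets can be numbered so that $a_1,\ldots,a_n$ form a basis of $\R^n$ and $a_0=\sum_{i=1}^n\beta_ia_i$ with every $\beta_i\neq0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, every globally consistent attacker model has the form $P^a=\gamma P^{DM}$ with $\gamma>0$. Hence all inverse feasibility losses calibrate the prediction loss.
\end{theorem}

In our proof, each condition $\beta_j\neq0$ controls one coordinate of the difference $E=P^a-\gamma P^{DM}$. It allows any deployed cost to be expanded with $a_0$ in place of $a_j$. The choice of $\gamma$ makes $E$ annihilate the $a_0$ term, and $E$ keeps every other term on its own line. Nothing is left in the direction $a_j$.

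The same expansion can be made in any basis of facet normals, which gives the exact condition. We call $S$ \textit{decomposable} if $\R^n=L\oplus N$ for nonzero subspaces $L$ and $N$ whose union contains all facet normals. Equivalently, $S$ is a Cartesian product in suitable linear coordinates.

\begin{proposition}\label{prop:exact}
If $S$ is not decomposable, both conclusions of Theorem~\ref{thm:main} hold without Assumption~\ref{ass:main}. If $S$ is decomposable, both fail.
\end{proposition}

\subsection{Algorithmic framework}
We recall the attack of \citet[Algorithms~1 and~6]{ELL26}, which has parameters $M\geq1$ and $\Delta>0$. Let $r_i=-a_i/\|a_i\|$ and $I(v)=\{i:v\in F_i\}$, and put
\[
K=\max_{v\in V}|I(v)|,\qquad L_e=\max_{u,v\in V}\|u-v\|,\qquad
\eta_S=\min_{u\neq v\in V}\sum_{\ell\in I(v)}r_\ell^\top(u-v).
\]
We have $\eta_S>0$, since every summand is nonnegative and some facet through $v$ misses $u$.

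\medskip\noindent\textbf{Sampling.} Given a matrix $U$ of rank $n$, the attacker chooses for each facet $i$ a matrix $X_i$ with $d-n+1$ linearly independent columns $x_{ik}$ satisfying $Ux_{ik}=r_i$. It queries each $x_{ik}$ and, for each vertex $v$ of $F_i$, the context
\begin{equation}\label{eq:query}
\tilde x=\frac{Mx_{ik}+h}{\|U(Mx_{ik}+h)\|},\qquad\text{where } h=\sum_{\ell\in I(v)\setminus\{i\}}x_{\ell k}.
\end{equation}

\noindent\textbf{Inverse optimization.} The iterates $P^0,P^1,\ldots$ have rank $n$ and unit Frobenius norm. At iteration $t$, the attacker samples with $U=P^t$. It outputs $P^t$ if $(P^tx)^\top(w-u)\leq\Delta$ for all $u\in V$ and all query-response pairs $(x,w)$ collected so far. Otherwise it updates to a model $P^{t+1}$ that is consistent at all these queries.

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{ass:main} holds, all queries have norm at most $R$, and every $X_i$ has smallest singular value at least $\kappa>0$. Then the attack makes at most $(1+2RL_e/\Delta)^{nd}$ updates. If also $\Delta(M+K-1)<\eta_S$, its output $P^a$ satisfies
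\[
\left\|P^a-\frac{P^{DM}}{\|P^{DM}\|_F}\right\|_F\leq\frac{C}{M},
\]
where $C$ depends only on $S$, $d$, $R$ and $\kappa$. In particular, along such runs with common $R,\kappa$ and $M\to\infty$, the prediction loss tends to zero at every $x\notin\ker(P^{DM})$.
\end{theorem}

Termination and convergence are due to \citet{ELL26}. The rate comes from stopping the perturbation in the proof of Theorem~\ref{thm:main} at size $1/M$ and exchanging the roles of the two models.

\section{Conclusion}
Identification follows from one perturbation and one change of basis. The argument also yields the exact condition on the polytope and a convergence rate for boundary sampling. We have not tried to optimize the constant in this rate. The defense guarantees of \citet{ELL26} are logically independent of identification and are not treated here.

\appendix
\section{Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
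Write $P=P^{DM}$, which maps onto $\R^n$.

\smallskip\noindent\textit{Step 1: ties are inherited.} We claim that, for every facet $i$,
\begin{equation}\label{eq:line}
Px\in\R a_i\quad\Longrightarrow\quad P^ax\in\R a_i.
\end{equation}
Replacing $x$ by $-x$ if necessary, we may assume that all of $F_i$ is optimal for $Px$. Given a vertex $v$ of $F_i$, choose $h$ such that $v$ is the only optimizer for $Ph$. For $t>0$, it is then the only optimizer for $P(x+th)$, and in particular this cost is nonzero. By consistency, $v$ is optimal for $P^a(x+th)$ and, letting $t\downarrow0$, for $P^ax$. Thus all vertices of $F_i$ tie under $P^ax$, which proves~\eqref{eq:line}.

\smallskip\noindent\textit{Step 2: leave one normal out.} Fix $x_0$ with $Px_0=a_0$. By~\eqref{eq:line}, $P^ax_0=\gamma a_0$ for some $\gamma\in\R$. The matrix $E=P^a-\gamma P$ satisfies $Ex_0=0$, and \eqref{eq:line} holds with $E$ in place of $P^a$.

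Take any $x\in\R^d$ and $j\in[n]$. Since $\beta_j\neq0$, we can expand $Px=t_0a_0+\sum_{i\in[n]\setminus\{j\}}t_ia_i$. Accordingly, write
\begin{equation}\label{eq:split}
x=t_0x_0+\sum_{i\in[n]\setminus\{j\}}y_i,\qquad Py_i=t_ia_i.
\end{equation}
(The sum is nonempty as $n\geq2$. Choose all but one of the $y_i$ as arbitrary preimages, and let the last be what remains of $x$.) Then $Ex=\sum_{i\in[n]\setminus\{j\}}Ey_i$ with $Ey_i\in\R a_i$, so the $j$th coordinate of $Ex$ in the basis $a_1,\ldots,a_n$ is zero. As $x$ and $j$ were arbitrary, $P^a=\gamma P$.

\smallskip
We have $\gamma\neq0$ because $P^a\neq0$. If $\gamma<0$, consistency at $x_0$ would make $w^\star(a_0)$ both minimize and maximize $a_0^\top w$ on the full-dimensional set $S$, which is impossible. So $\gamma>0$ and the prediction loss vanishes. Conversely, zero prediction loss at $x\notin\ker(P)$ makes $P^ax$ a positive multiple of $Px$, which gives consistency at $x$. This proves calibration.
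\end{proof}

The main theorem is now proved. The remaining proofs concern the two extensions.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $P=P^{DM}$. Suppose that $S$ is not decomposable and $P^a$ is globally consistent. Step~1 and the definition of $E$ did not use Assumption~\ref{ass:main}. Let $L$ be the range of $E$, and let $N$ be the span of the facet normals outside $L$. The facet normals span $\R^n$ because $S$ is bounded, so $L+N=\R^n$. Complete $a_0$ to a basis by $n-1$ facet normals. Splitting contexts as in~\eqref{eq:split} shows that $L$ lies in the span of these $n-1$ normals. Hence $N\neq\{0\}$.

If $a_i\notin L$ and $Py\in\R a_i$, then $Ey\in L\cap\R a_i=\{0\}$. Every $x$ with $Px\in N$ is a sum of such contexts $y$. Therefore $E$ vanishes on a subspace of codimension $n-\dim N$, and $\dim L\leq n-\dim N$. It follows that $\R^n=L\oplus N$, with every facet normal in $L\cup N$. Since $S$ is not decomposable, $L=\{0\}$. The last paragraph of the proof of Theorem~\ref{thm:main} now applies.

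Suppose instead that $S$ is decomposable with subspaces $L$ and $N$. Let $B$ act as the identity on $L$ and as multiplication by $2$ on $N$. By linear programming duality, a vertex $v$ is optimal for $c$ exactly when $c$ is a nonnegative combination of $\{-a_i:i\in I(v)\}$. Since $Ba_i\in\{a_i,2a_i\}$, such a vertex is also optimal for $Bc$. Thus $P^a=BP$ is globally consistent. Its prediction loss is positive at every $x$ with $Px\notin L\cup N$, so both conclusions fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The packing bound and the use of the stopping test follow \citet{ELL26}; we include them for completeness. If $P^s$ fails the test at $(x,w)$ and $u$, every later iterate $P^t$ satisfies
\[
\Delta<((P^s-P^t)x)^\top(w-u)\leq RL_e\|P^s-P^t\|_F.
\]
The balls of radius $\rho=\Delta/(2RL_e)$ around the failing iterates are therefore disjoint, and they lie in a ball of radius $1+\rho$ in $\R^{n\times d}$. Comparing volumes bounds their number by $(1+1/\rho)^{nd}$.

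Let $U$ be the output and $P=P^{DM}/\|P^{DM}\|_F$. We use the queries of the last sampling call. Constants in $O(\cdot)$ depend only on $S,d,R,\kappa$. For the query~\eqref{eq:query} and any vertex $u\neq v$,
\[
(U\tilde x)^\top(u-v)
=\frac{(M-1)r_i^\top(u-v)+\sum_{\ell\in I(v)}r_\ell^\top(u-v)}{\|Mr_i+\sum_{\ell\in I(v)\setminus\{i\}}r_\ell\|}
\geq\frac{\eta_S}{M+K-1}>\Delta.
\]
Since $U$ passed the test, the response to $\tilde x$ was $v$. Hence $v$ is optimal for $P(x_{ik}+h/M)$. As $\|h\|\leq KR$, we obtain
\begin{equation}\label{eq:near}
(Px_{ik})^\top(u-v)\geq-KRL_e/M\qquad\text{for all } u\in V,\ v\in V\cap F_i.
\end{equation}

\smallskip\noindent\textit{Step 1.} The function $c\mapsto\max_{u,v\in V\cap F_i}c^\top(u-v)$ is unchanged by adding multiples of $a_i$ to $c$, and it is a norm on $a_i^\perp$. So \eqref{eq:near} gives $\dist(Px_{ik},\R a_i)=O(1/M)$. The columns of $X_i$ form a basis of the $(d-n+1)$-dimensional space $\{y:Uy\in\R a_i\}$, and the coefficient vector of $y$ in this basis has norm at most $\|y\|/\kappa$. Thus
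\begin{equation}\label{eq:approx}
Uy\in\R a_i\quad\Longrightarrow\quad\dist(Py,\R a_i)=O(\|y\|/M).
\end{equation}

\smallskip\noindent\textit{Step 2.} Put $x_0=x_{01}$, $\gamma=r_0^\top Px_0$ and $E=P-\gamma U$. Then $\|Ex_0\|=\dist(Px_0,\R a_0)=O(1/M)$, and \eqref{eq:approx} holds with $E$ in place of $P$. Take a unit vector $x$ and $j\in[n]$. Since $\|Ux\|\leq1$, the coefficients in $Ux=t_0r_0+\sum_{i\in[n]\setminus\{j\}}t_ir_i$ are $O(1)$. Write $x=t_0x_0+\sum_{i\in[n]\setminus\{j\}}y_i$, taking $y_i=t_ix_{i1}$ for all but one index and letting the last $y_i$ be the remainder. Then $Uy_i=t_ir_i$ and $\|y_i\|=O(1)$ for each $i$. By~\eqref{eq:approx}, the $j$th coordinate of $Ex$ in the basis $r_1,\ldots,r_n$ is $O(1/M)$. As $x$ and $j$ were arbitrary,
\[
\|P-\gamma U\|_F=O(1/M).
\]

Both $P$ and $U$ have unit norm, so $|\gamma|=1+O(1/M)$. Fix vertices $v\in F_0$ and $u\notin F_0$, so that $r_0^\top(u-v)>0$. Substituting $Px_0=\gamma r_0+Ex_0$ into~\eqref{eq:near} gives $\gamma\geq-O(1/M)$. Hence $\gamma=1+O(1/M)$ and $\|P-U\|_F=O(1/M)$. The last assertion follows from the continuity of the angle at nonzero vectors.
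\end{proof}

\end{document}
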